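# Homogeneity and k-Anonymity: A Short Proof Without Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-Anonymity one is given an $n\times m$ matrix and may blank out at most $s$ entries, with the aim that every row occurs at least $k$ times. Bredereck, Nichterlein, Niedermeier, and Philip proved that this problem is fixed-parameter tractable for the number $t_{\rm in}$ of distinct input rows. Their algorithm solves $2^{t_{\rm in}t_{\rm out}}$ minimum cost flow problems, where $t_{\rm out}$ bounds the number of distinct output rows. We prove their theorem from scratch, using an exchange argument and a two-line greedy rule, with no flows, matchings, or integer programs. For a fixed alphabet and unit-cost arithmetic, the running time is $O(nm+2^{t_{\rm in}t_{\rm out}}t_{\rm in}m)$. It is also $O(nm+t_{\rm in}^{2t_{\rm in}+1}m)$, which lowers the dependence on $t_{\rm in}$ alone from $2^{O(t_{\rm in}^2)}$ to $2^{O(t_{\rm in}\log t_{\rm in})}$.

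## 1 Introduction

Suppose that a table describes many individuals but contains only a few distinct records. We want to hide each individual in a group of at least $k$ by erasing the attributes on which the group disagrees. It may pay to spread the copies of one record over several groups, so one has to decide how many copies go where. We show that these numbers can be read off greedily from a guess whose size depends only on the number of distinct records.

The notion of $k$-anonymity goes back to Samarati and Sweeney (see [10]), and achieving it with the fewest erasures is NP-hard [8]. Evans et al. [5] began the study of its parameterized complexity. Chakaravarthy et al. [3] and Bonizzoni et al. [1] treated matrices with few columns over a small alphabet $\Sigma$. Bredereck et al. [2, Theorem 1] showed that it suffices for the number $t_{\rm in}$ of distinct rows to be small. The algorithms of [1,2,3] all guess the output rows and then call an optimization routine to distribute the input rows among them; see Table 1.

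**Table 1.** Exact algorithms for k-Anonymity on homogeneous data.

| Source | Running time | Rows distributed by |
|---|---|---|
| [3] | polynomial for constant $m$ and $\lvert\Sigma\rvert$ | integer programming |
| [1] | $O(2^{(\lvert\Sigma\rvert+1)^m}kmn^2)$ | bipartite matching |
| [2] | $O(nm+2^{t_{\rm in}t_{\rm out}}t_{\rm in}(t_{\rm out}m+t_{\rm in}^2\log t_{\rm in}))$ | minimum cost flow [9] |
| **Theorem 1** | $O(nm+2^{t_{\rm in}t_{\rm out}}t_{\rm in}m)$ and $O(nm+t_{\rm in}^{2t_{\rm in}+1}m)$ | **a greedy rule** |

**Our contributions.** We give an elementary proof of [2, Theorem 1], including its time bound for every value of $t_{\rm out}$. The groups are built one after another. Each takes all remaining copies of some records and, if it is still too small, is filled up to size exactly $k$ with copies of a single further record. We prove that some optimal solution arises in this way, so no optimization routine is needed.

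The ideas behind our structural lemma have earlier sources. Lemma 1(a) is [2, Lemma 1], and we include a proof without claiming novelty for it. Lemma 1(b) adapts the classical fact that basic solutions of a transportation problem are supported on forests and can be computed from the leaves inwards [4,7]. The closest use of this fact that we know is by Fomin et al. [6, Lemma 3], for size-constrained clustering under Hamming distance. They obtain a forest by minimizing the number of edges, as we do, then guess the forest and continue with color coding and dynamic programming. Our addition is the observation that, for k-Anonymity, a suitably rooted forest already determines the whole solution. No cited result is used in our proofs.

**Preliminaries and basic observations.** Write $[q]=\{1,\dots,q\}$. The *type* of a row is the string of its entries. To *suppress* an entry is to replace it by a new symbol $\star$. A matrix is *$k$-anonymous* if each of its types occurs at least $k$ times. As in [2], a bound on the number of output types is part of the input.

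> **k-Anonymity**
> *Input:* An $n\times m$ matrix $M$ and integers $k,t_{\rm out}\ge 1$ and $s\ge 0$.
> *Question:* Is there a $k$-anonymous matrix with at most $t_{\rm out}$ types that arises from $M$ by at most $s$ suppressions?

Taking $t_{\rm out}=n$ gives the problem without this bound, and allowing $k=0$ would be the same as taking $k=1$. Let $t=t_{\rm in}$ be the number of types of $M$, and let $r=\min\{t_{\rm in},t_{\rm out}\}$. Arithmetic on $O(\log(nm))$-bit numbers takes unit time. Symbols are coded as integers between $0$ and $O(nm)$, which covers every fixed alphabet.

A *cluster* is a nonempty set $C$ of rows of $M$. It is *large* if $|C|>k$. Let $\omega(C)$ be the number of columns in which the rows of $C$ do not all agree. A *solution* is a partition of the rows into at most $t_{\rm out}$ clusters, each of size at least $k$, whose *cost*

$$\sum_C |C|\,\omega(C)$$

is at most $s$. This is the usual partition view of the problem (see, e.g., [3]): an instance is a YES-instance exactly if it has a solution. Indeed, given an output matrix, group the rows by output type; a column on which a group disagrees must be suppressed in all its rows. Conversely, given a solution, suppress in each cluster the columns on which it disagrees.

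The *type graph* of a solution is the bipartite graph that joins each cluster to the types of its rows. We use one property of $\omega$:

> $(*)$ If rows are moved only into clusters that already contain their type, then the type graph gains no edge and no value $\omega(C)$ increases.

**Lemma 1.** *Every YES-instance has a solution such that*

*(a) there are at most $t$ clusters, and*

*(b) the type graph is a forest with at most one large cluster in each tree.*

*Proof.* Choose a solution whose type graph has the fewest edges and, subject to this, the fewest large clusters.

(a) For each type, mark one adjacent cluster with smallest $\omega$. If there are more than $t$ clusters, then one of them is unmarked. Dissolve it by moving each of its rows to the cluster marked for that row's type. The other clusters only grow, and by $(*)$ and the choice of marks the cost does not increase. We obtain a solution with fewer edges, a contradiction.

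(b) If (b) fails, then the type graph contains a sequence

$$C_0,\ R_1,\ C_1,\ \dots,\ R_\ell,\ C_\ell$$

of clusters $C_h$ and distinct types $R_h$ that is either a cycle, with $C_0=C_\ell$, or a path between two large clusters. Reversing it if necessary, assume $\omega(C_0)\ge\omega(C_\ell)$. Simultaneously for all $h\in[\ell]$, move one row of type $R_h$ from $C_{h-1}$ to $C_h$. On a cycle, no cluster changes its size. On a path, the only changes in size are that the large cluster $C_0$ loses a row and $C_\ell$ gains one. Thus all clusters keep at least $k$ rows and none becomes newly large. By $(*)$ and $\omega(C_0)\ge\omega(C_\ell)$, the cost does not increase.

Repeat this move until an edge disappears or, in the case of a path, $C_0$ ceases to be large. Until then the values of $\omega$ stay the same, and the process stops because each move takes a row of type $R_1$ out of $C_0$. Either outcome contradicts the choice of the solution. ∎

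## 2 Parameter $t_{\rm in}$

Number the input types $1,\dots,t$. Algorithm 1 guesses the number $q$ of clusters and two maps $f$ and $g$. Cluster $f(i)$ receives whatever is left of type $i$, and type $g(j)$ is used to fill up cluster $j$.

**Algorithm 1.** Solving k-Anonymity.

```
1  determine the types of M and their multiplicities
2  for each q ∈ [r], each f: [t] → [q], and each g: [q] → [t] do
3      declare all rows unassigned
4      for j = 1, ..., q do
5          let C_j consist of all unassigned rows of the types i with f(i) = j
6          if |C_j| < k, add k − |C_j| unassigned rows of type g(j) to C_j
               (if there are too few, go to the next guess in line 2)
7      if C_1, ..., C_q has cost at most s, return YES
8  return NO
```

For example, let $k=3$ and let $M$ be a single column with five entries $a$ and one entry $b$. A guess with $q=2$, $f(b)=1$, $f(a)=2$, and $g(1)=a$ yields the clusters $\{b,a,a\}$ and $\{a,a,a\}$, of total cost 3. Keeping all copies of $a$ together would cost 6.

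**Lemma 2.** *Algorithm 1 returns YES if and only if there is a solution.*

*Proof.* A guess that reaches line 7 has produced $q\le t_{\rm out}$ disjoint clusters of size at least $k$. They cover all rows, since no row of type $i$ is unassigned after round $f(i)$. Hence the answer YES is always correct.

Conversely, take a solution as in Lemma 1. It has $q\le r$ clusters. Root each tree of its type graph at its large cluster, or at any cluster if none is large. Then every cluster other than a root has exactly $k$ rows. Number the clusters $C_1,\dots,C_q$ by nonincreasing depth. Let $C_{f(i)}$ be the parent of type $i$, and let $g(j)$ be the parent of $C_j$. If $C_j$ is a root, choose $g(j)$ arbitrarily.

We show by induction on $j$ that, for this guess, round $j$ builds $C_j$, up to exchanging identical rows. The types $i$ with $f(i)=j$ are the children of $C_j$. Every other cluster containing such a type is deeper than $C_j$ and has already been built. So line 5 collects exactly those rows of $C_j$ whose types are children of $C_j$. If $C_j$ is a root, these are all its rows, and line 6 does nothing. Otherwise $|C_j|=k$ and the missing rows all have the parent type $g(j)$, so line 6 adds precisely them. Thus the solution is rebuilt and accepted in line 7. ∎

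It remains to count the guesses.

**Theorem 1.** *k-Anonymity can be solved in $O(nm+r^t t^{r+1}m)$ time, where $t=t_{\rm in}$ and $r=\min\{t_{\rm in},t_{\rm out}\}$. In particular, it can be solved within each of the time bounds*

$$O(nm+2^{t_{\rm in}t_{\rm out}}\,t_{\rm in}m),\qquad O(nm+2^{t_{\rm in}^2}\,t_{\rm in}m),\qquad O(nm+t_{\rm in}^{2t_{\rm in}+1}m).$$

*Proof.* Algorithm 1 is correct by Lemma 2. For line 1, split the rows, column by column, into classes with equal prefixes; this builds the trie used in [2]. With one reusable array of buckets indexed by the symbols, it takes $O(nm)$ time. From then on we store only the number of rows of each type that are unassigned or lie in a given cluster.

Cluster $C_j$ involves at most $|f^{-1}(j)|+1$ types, and these bounds sum to $t+q\le 2t$. Building the clusters and computing their cost therefore takes $O(tm)$ time per guess. There are $\sum_{q=1}^r q^t t^q\le 2r^t t^r$ guesses, which proves the first claim.

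We have $r^3\le 4^r$ for every positive integer $r$, and $t^3\le 2^t$ for $t\ge 10$. Hence, for $t\ge10$,

$$r^t t^r\le (4^{rt}\,2^{rt})^{1/3}=2^{rt}.$$

Only finitely many pairs $r\le t$ remain, so $r^t t^r=O(2^{rt})$. The three further bounds follow from $r\le t_{\rm out}$ and $r\le t$. ∎

The first two of these three bounds imply the two bounds of [2, Theorem 1]. In particular, the running time is linear when $t_{\rm in}$ is constant.

We close with a comparison of the two proofs. Both compute the input types, bound the number of clusters by $t_{\rm in}$, and make a guess. In [2] the guess is an arbitrary bipartite graph between input and output types, which leaves the number of rows on each edge undetermined. Finding these numbers is a separate problem, Row Assignment. It is reduced to minimum cost flow, and the proof then rests on the integrality of optimal flows and on Orlin's strongly polynomial algorithm [9], which makes the time per guess independent of $n$. Here that entire phase is replaced by lines 5 and 6, justified by the row exchange in Lemma 1(b) and the induction in Lemma 2. The numbers are integers by construction, and they are found with $O(t_{\rm in})$ additions, subtractions, and comparisons.

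## 3 Conclusion

The fixed-parameter tractability of k-Anonymity for $t_{\rm in}$ has a short explanation: some optimal solution is a rooted forest in which every non-root cluster has exactly $k$ rows, and such a solution is determined by its parent pointers. Lemmas 1 and 2 hold unchanged for any per-row cost $\omega$ that is a nondecreasing function of the set of types in a cluster, for instance when columns carry nonnegative weights.

We have not revisited the hardness result of [2] for $t_{\rm out}=2$ or the extensions announced there. Conditions such as $\ell$-diversity restrict the contents of a cluster as well as its size, and our exchange need not preserve them. It would be interesting to find an equally simple rule for such conditions.
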